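# REVISITING A CURVATURE COUNTEREXAMPLE: WHY TWIN ENDPOINTS ARE ENOUGH TO HIDE OVER-SQUASHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discrete curvature is a common diagnostic for over-squashing in graph neural networks. Chen et al. (2026) exhibited edges that are positively curved in eight senses, although the sensitivity across them tends to its minimum. We give a short, self-contained proof of their theorem from one observation: **the two endpoints have the same closed neighborhood, and their common neighbors have large degree**. A scalar recurrence replaces the matrix perturbation argument, and a one-edge inequality replaces the solution of an electrical network. The proof applies to every graph containing such an edge. It also gives an error bound uniform in depth and endpoint degree, and an explicit threshold for resistance curvature.

## 1 INTRODUCTION

On a graph, the curvature of an edge describes how well the neighborhoods of its endpoints are connected. Topping et al. (2021) related very negative curvature to over-squashing, the loss of information that occurs when many messages are compressed into one embedding (Alon & Yahav, 2020). The main result of Chen et al. (2026, Theorem 4) shows that the converse fails. Informally:

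> *An edge can be almost as squashed as its endpoint degrees allow while its curvature stays above a positive constant.*

Their proof, the only one we know, has three parts. It establishes a perturbation lemma for matrix powers and applies it to the full propagation matrix. It evaluates seven local curvatures. Finally, it computes the effective resistances by series and parallel reduction and analyzes the resulting rational inequality. We show that it suffices to inspect the edges touching the two endpoints.

❶ **A shorter proof (Appendix A).** Conditioning a random walk on its last step gives the sensitivity estimate. One coupling handles both transport curvatures. No effective resistance is computed, and no auxiliary lemma is needed.

❷ **A stronger statement (Section 3).** The rest of the graph may be arbitrary. Up to the common weight factor, the error is at most $3/(m+3)$ at every depth. This also closes a gap in the original convergence argument (Appendix B).

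❸ **The scope of the resistance claim (Appendix C).** We use resistance curvature as Chen et al. compute it. This differs from the curvature of Devriendt & Lambiotte (2022), and we determine the sign of the latter on the same graphs. The main proof does not depend on this discussion.

## 2 PRELIMINARY

**Graph convolutional network.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be finite, simple and connected, with adjacency matrix $\mathbf A$, degrees $d_x$ and degree matrix $\mathbf D$. A GCN (Kipf & Welling, 2017) has layers

$$\mathbf H^{(l+1)}=\mathsf{ReLU}\big(\widetilde{\mathbf A}\mathbf H^{(l)}\mathbf W^{(l)}\big),\qquad \widetilde{\mathbf A}=(\mathbf D+\mathbf I)^{-1/2}(\mathbf A+\mathbf I)(\mathbf D+\mathbf I)^{-1/2}.\tag{1}$$

Row $x$ of $\mathbf H^{(l)}$ is the embedding $\mathbf h_x^{(l)}$. We keep the activation model of the original theorem.

**Assumption 1** (Xu et al., 2018; Di Giovanni et al., 2023). *The activation indicator of each input-to-output computation path is a Bernoulli variable with one common mean $\rho$.*

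**Discrete curvatures.** Table 1 lists the definitions used by Chen et al. For resistance curvature we follow their Appendix A.2. Each edge $xy$ is a resistor of resistance $r_{xy}=(d_xd_y)^{-1/2}$, the absolute value of its entry in the symmetric normalized Laplacian. The effective resistance is $w_{xy}=(\mathbf e_x-\mathbf e_y)^T\mathbf Q^+(\mathbf e_x-\mathbf e_y)$, where $\mathbf Q$ is the Laplacian with edge weights $1/r_{xy}$.

Table 1: Curvatures of an edge $uv$ lying in $\triangle$ triangles. The measure $\mu_u^\alpha$ puts mass $\alpha$ on $u$ and $(1-\alpha)/d_u$ on each neighbor. $W_1$ is the Wasserstein distance for the graph metric, and $\vee,\wedge$ denote maximum and minimum. We need only the sign of the 4-cycle terms.

| Curvature | Definition |
|---|---|
| $\alpha$-Ollivier–Ricci, $0\le\alpha<1$ | $\mathsf{OR}_\alpha=1-W_1(\mu_u^\alpha,\mu_v^\alpha)$ |
| Lin–Lu–Yau | $\mathsf{LLY}=\lim_{\alpha\to1^-}\mathsf{OR}_\alpha/(1-\alpha)$ |
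| Jost–Liu | $\mathsf{JL}=\frac{\triangle}{d_u\vee d_v}-\big(1-\frac1{d_u}-\frac1{d_v}-\frac{\triangle}{d_u\vee d_v}\big)_+-\big(1-\frac1{d_u}-\frac1{d_v}-\frac{\triangle}{d_u\wedge d_v}\big)_+$ |
| Balanced Forman without 4-cycles | $\mathsf{BF3}=\frac2{d_u}+\frac2{d_v}-2+\frac{2\triangle}{d_u\vee d_v}+\frac{\triangle}{d_u\wedge d_v}$ |
| Balanced Forman | $\mathsf{BF}=\mathsf{BF3}+{}$a nonnegative 4-cycle term |
| Augmented Forman-3 | $\mathsf{AF3}=4-d_u-d_v+3\triangle$ |
| Augmented Forman-4 | $\mathsf{AF4}=\mathsf{AF3}+{}$twice the number of 4-cycles through $uv$ |
| Link resistance | $\mathsf{LR}=\big(2-\sum_{x\sim u}w_{ux}-\sum_{y\sim v}w_{vy}\big)/w_{uv}$ |

The value $\alpha=1$ is excluded because $\mathsf{OR}_1$ vanishes on every edge.

**Over-squashing.** As in Chen et al. (Appendix A.1), the Jacobian is averaged over the activations before its norm is taken. We write

$$J_L(\mathsf s,\mathsf t):=\left\|\mathbb E\,\frac{\partial\mathbf h_{\mathsf t}^{(L)}}{\partial\mathbf h_{\mathsf s}^{(0)}}\right\|,\qquad K:=\rho\,\big\|\mathbf W^{(0)}\cdots\mathbf W^{(L-1)}\big\|.$$

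Their benchmark for an edge with endpoint degrees $a$ and $b$ is

$$\phi_L(a,b):=\frac{K}{\sqrt{(a+1)(b+1)}}\left(\frac1{a+1}+\frac1{b+1}\right)^{L-1}.$$

They show that it bounds $J_L$ from below on every such edge. We use only its definition.

## 3 TWIN EDGES ARE SQUASHED BUT POSITIVELY CURVED

**Definition 2** (twin edge). *Let $n,m$ be positive integers. An edge $\mathsf{st}$ is an $(n,m)$-twin edge if, apart from each other, $\mathsf s$ and $\mathsf t$ have the same set $U$ of neighbors, $|U|=n$, and $d_u\ge m+2$ for all $u\in U$.*

The counterexample graph $\mathcal G^{\mathsf c}_{n,m}$ of Chen et al. consists of an edge $\mathsf{st}$, vertices $u_1,\dots,u_n$ joined to both endpoints, and $m$ leaves attached to each $u_i$. Its edge $\mathsf{st}$ is an $(n,m)$-twin edge.

**Theorem 3** (curvature misses twin edges). *Let $\mathsf{st}$ be an $(n,m)$-twin edge of any graph $\mathcal G$, and consider the GCN (1) under Assumption 1.*

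*(i) For every $L\ge1$,*
$$0\le J_L(\mathsf s,\mathsf t)-\phi_L(n+1,n+1)\le\frac{3K}{m+3}.$$

*(ii) $\mathsf{OR}_\alpha(\mathsf s,\mathsf t)\ge(1-\alpha)/2$. Each of $\mathsf{LLY},\mathsf{JL},\mathsf{BF3},\mathsf{BF},\mathsf{AF3},\mathsf{AF4}$ is at least $1/2$ on $\mathsf{st}$.*

*(iii) If $m\ge16n$, then $\mathsf{LR}(\mathsf s,\mathsf t)\ge(n+1)/2\ge1$.*

Taking $\mathcal G=\mathcal G^{\mathsf c}_{n,m}$ gives the three assertions of Chen et al.'s Theorem 4. These are convergence to $\phi_L(n+1,n+1)$ at rate $\mathcal O(m^{-1})$, a positive lower bound independent of $n,m$ for seven curvatures, and a positive lower bound for resistance curvature when $n$ is fixed and $m$ is large.

Each condition in Definition 2 has its own role. The shared neighborhood makes the local curvatures positive. The large degrees make $U$ a poor relay, since a random walk in $U$ steps to $\mathsf t$ with probability at most $1/(m+3)$. The walk has total mass one, so it does not matter where it has been or how large the graph is. This turns the dilution picture described by Chen et al. into a proof.

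## 4 CONCLUSION

The counterexample to the necessity of negative curvature is local: it needs only twin endpoints whose common neighbors have high degree. Working with these two properties shortens the proof and makes every constant explicit.

## A PROOFS & DERIVATIONS

### A.1 Proof of Theorem 3(i)

The chain rule expresses the Jacobian as a sum over computation paths. Averaging replaces each activation indicator by $\rho$, leaving $\rho$ times the Jacobian of the linear network. Hence $J_L(\mathsf s,\mathsf t)=K(\widetilde{\mathbf A}^L)_{\mathsf{st}}$.

Let $\mathbf P=(\mathbf D+\mathbf I)^{-1}(\mathbf A+\mathbf I)$, a stochastic matrix, and put $p_k=(\mathbf P^k)_{\mathsf{st}}$. Since $\widetilde{\mathbf A}=(\mathbf D+\mathbf I)^{1/2}\mathbf P(\mathbf D+\mathbf I)^{-1/2}$ and $d_{\mathsf s}=d_{\mathsf t}$, we have $J_L(\mathsf s,\mathsf t)=Kp_L$.

Columns $\mathsf s$ and $\mathsf t$ of $\mathbf P$ coincide, so $(\mathbf P^k)_{\mathsf{ss}}=p_k$ for $k\ge1$. Thus $\mathbf P^{k+1}=\mathbf P^k\mathbf P$ gives

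$$p_{k+1}=\frac{2}{n+2}\,p_k+\sum_{u\in U}\frac{(\mathbf P^k)_{\mathsf su}}{d_u+1},\qquad p_1=\frac1{n+2}.\tag{2}$$

The sum lies in $[0,\frac1{m+3}]$ because $\mathbf P^k$ is stochastic, and $\frac2{n+2}\le\frac23$. Set $\varepsilon_k=p_k-2^{k-1}/(n+2)^k$. Then $\varepsilon_1=0$, and $0\le\varepsilon_k\le\frac3{m+3}$ implies

$$0\le\varepsilon_{k+1}\le\frac23\cdot\frac3{m+3}+\frac1{m+3}=\frac3{m+3}.$$

Finally, $J_L(\mathsf s,\mathsf t)-\phi_L(n+1,n+1)=K\varepsilon_L$. □

### A.2 Proof of Theorem 3(ii)

**Transport curvatures.** The measures $\mu_{\mathsf s}^\alpha$ and $\mu_{\mathsf t}^\alpha$ agree on $U$, which has mass $(1-\alpha)\frac n{n+1}\ge\frac{1-\alpha}2$. Leave that mass in place. The rest of both measures lies on $\{\mathsf s,\mathsf t\}$, so it moves a distance of at most one. Hence $\mathsf{OR}_\alpha\ge\frac{1-\alpha}2$ and $\mathsf{LLY}\ge\frac12$.

**Combinatorial curvatures.** Substitute $d_{\mathsf s}=d_{\mathsf t}=n+1$ and $\triangle=n$ in Table 1. Both positive parts in $\mathsf{JL}$ vanish, and

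$$\mathsf{JL}=\frac n{n+1},\qquad\mathsf{BF}\ge\mathsf{BF3}=\frac{n+2}{n+1},\qquad\mathsf{AF4}\ge\mathsf{AF3}=n+2.\qquad\square$$

### A.3 Proof of Theorem 3(iii)

Every edge satisfies $0<w_{xy}\le r_{xy}$. Indeed, for the nonconstant potential $f=\mathbf Q^+(\mathbf e_x-\mathbf e_y)$, keeping one term of the energy gives

$$w_{xy}=f_x-f_y=f^T\mathbf Qf\ge\frac{(f_x-f_y)^2}{r_{xy}}=\frac{w_{xy}^2}{r_{xy}}.$$

For $m\ge16n$ it follows that

$$\sum_{x\sim\mathsf s}w_{\mathsf sx}\le\frac1{n+1}+\frac n{\sqrt{(n+1)(m+2)}}\le\frac12+\sqrt{\frac nm}\le\frac34,$$

and likewise at $\mathsf t$. So $\mathsf{LR}(\mathsf s,\mathsf t)$ has numerator at least $\frac12$ and a positive denominator at most $\frac1{n+1}$. □

## B RELATED WORK

The graphs $\mathcal G^{\mathsf c}_{n,m}$, the benchmark $\phi_L$ and the theorem for those graphs are due to Chen et al. (2026). The substitution for the combinatorial curvatures is also their method.

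Their convergence argument rests on their Lemma 8, which bounds each walk leaving $\{\mathsf s,\mathsf t\}$ by $\mathcal O(m^{-1})$ and multiplies by the count $|\mathcal V|^{L-1}-2^{L-1}$. The lemma treats the matrix dimension as fixed, but in the application $|\mathcal V|=2+n+nm$. The resulting bound has order $m^{L-2}$ and does not tend to zero for $L\ge2$. Equation (2) avoids this problem because it bounds the total probability of the walks without counting them.

The tools we use are standard. The passage from GCN Jacobians to random walks comes from Xu et al. (2018). The role of the mass shared by two neighborhoods appears in Jost & Liu (2014), whose Theorem 3 covers our Ollivier bound at $\alpha=0$. The inequality $w_{xy}\le r_{xy}$ is a case of Rayleigh's monotonicity principle. Each is rederived in Appendix A. Our contribution is the recurrence (2), together with the observation that these estimates suffice for the whole theorem.

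## C MORE DISCUSSIONS

Throughout this appendix, $\mathcal G=\mathcal G^{\mathsf c}_{n,m}$.

### C.1 The rate is exact

Equation (2) gives $\varepsilon_2=\frac{n}{(n+2)(m+3)}$ and $\varepsilon_{k+1}\ge\frac2{n+2}\varepsilon_k$. For fixed $n$, $L\ge2$ and $K>0$, the error in Theorem 3(i) is therefore $\Theta(m^{-1})$.

### C.2 Variants of the resistance formula in Chen et al.

Their text admits three variants of our definition, and the resistance claim holds for each.

First, their appendix omits the edge $\mathsf{st}$ from the two sums, which increases $\mathsf{LR}$ by $2$.

Second, it mentions the edge values $((d_x+1)(d_y+1))^{-1/2}$ before computing with $(d_xd_y)^{-1/2}$. Appendix A.3 covers both, since it needs only $r_{xy}\le(d_xd_y)^{-1/2}$.

Third, the caption of their Table 1 describes $w$ as a Laplacian pseudoinverse. Read literally, this makes $w_{xy}=(\mathcal L^+)_{xy}$ for $\mathcal L=\mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. Their proof does not treat this reading, so we check it here.

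Fix $n$ and let $m\to\infty$. Put $d=n+1$ and $\nu=\sum_xd_x=2(nm+2n+1)$. Define $g$ by $\mathcal L^+(\mathbf e_{\mathsf s}+\mathbf e_{\mathsf t})=\sqrt d\,\mathbf D^{1/2}g$. Since $\mathbf D^{1/2}\mathbf 1$ spans the kernel of $\mathcal L$,

$$(\mathbf D-\mathbf A)g=\mathbf e_{\mathsf s}+\mathbf e_{\mathsf t}-\frac2\nu\mathbf D\mathbf 1,\qquad\sum_xd_xg_x=0.$$

By symmetry, $g$ takes a value $g_0$ on $\{\mathsf s,\mathsf t\}$, a value $g_1$ on $U$ and a value $g_2$ on the leaves. The first equation gives $n(g_0-g_1)=1-2d/\nu$ and $g_2-g_1=-2/\nu$. The second then gives

$$\nu g_1=-2d(g_0-g_1)-nm(g_2-g_1)=\mathcal O(1).$$

Consequently $w_{\mathsf su}+w_{\mathsf tu}=\sqrt{d(m+2)}\,g_1\to0$ for $u\in U$, and $w_{\mathsf{ss}}+w_{\mathsf{st}}=dg_0\to d/n$. The vector $\mathbf e_{\mathsf s}-\mathbf e_{\mathsf t}$ is an eigenvector of $\mathcal L$ with eigenvalue $1+1/d$, so $w_{\mathsf{ss}}-w_{\mathsf{st}}=d/(n+2)$. Hence

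$$w_{\mathsf{st}}\to\frac{n+1}{n(n+2)},\qquad\mathsf{LR}(\mathsf s,\mathsf t)\to\frac{2n(n+2)}{n+1}-2\ge1.$$

### C.3 Conventions under which the resistance claim fails

Suppose the numbers $(d_xd_y)^{-1/2}$ are used as conductances instead of resistances. A unit current from $u_1$ to either endpoint must split between two edges of resistance $R=\sqrt{(n+1)(m+2)}$. Its energy is at least $R/2>1$. Thus $w_{\mathsf su_1},w_{\mathsf tu_1}>1$, and $\mathsf{LR}(\mathsf s,\mathsf t)<0$.

The original definition of Devriendt & Lambiotte (2022) uses the relative resistances $\theta_{xy}=w_{xy}/r_{xy}$:

$$\kappa(\mathsf s,\mathsf t)=\frac{4-\sum_{x\sim\mathsf s}\theta_{\mathsf sx}-\sum_{y\sim\mathsf t}\theta_{\mathsf ty}}{w_{\mathsf{st}}}.$$

Their Property 1 states that $0<\theta_e\le1$, with equality exactly on bridges, and that $\sum_e\theta_e=|\mathcal V|-1$ (Foster's theorem). The $nm$ leaf edges are bridges, so the edges touching $\mathsf s$ or $\mathsf t$ contribute $n+1$ in total. The numerator counts $\mathsf{st}$ twice. For any positive edge resistances, therefore,

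$$\kappa(\mathsf s,\mathsf t)=\frac{3-n-\theta_{\mathsf{st}}}{w_{\mathsf{st}}},\qquad0<\theta_{\mathsf{st}}<1.$$

This is positive for $n\le2$ and negative for $n\ge3$, so the claim for every $n$ does not extend to $\kappa$. The qualitative conclusion of Chen et al. does extend. For $n=1$ we have $\kappa(\mathsf s,\mathsf t)>1/r_{\mathsf{st}}$, which equals $2$ in our normalization, while $J_L(\mathsf s,\mathsf t)\to\phi_L(2,2)$.
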